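\documentclass{amsart}
\usepackage{a4wide,amssymb,hyperref}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\half}{\tfrac12}
\newcommand{\eps}{\varepsilon}
\renewcommand{\div}{\operatorname{div}}
\newcommand{\curl}{\operatorname{curl}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cH}{\mathcal H}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\wto}{\rightharpoonup}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title[Ergodic control of helicity]{Ergodic control and large deviations of helicity on compact three-manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

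\begin{abstract}
A non-degenerate diffusion with smooth coefficients on a closed oriented three-manifold is to be steered, at quadratic control cost, so that its stationary current has prescribed helicity $h$. We show that a smooth optimal control exists for every $h$. It solves the gauge invariant Hamilton-Jacobi-Bellman equation in a vector potential generated by its own current. For Brownian motion on the unit sphere, without state cost, the optimal cost is $2\pi^2|h|$ up to $|h|=3/(16\pi^2)$, where the optimal density ceases to be uniform, and $\pi\sqrt{3|h|}-3/8$ beyond. In general the cost is $\pi\sqrt{3|h|}-\lambda^\star+o(1)$ as $|h|\to\infty$, where $\lambda^\star$ is the principal eigenvalue of a linear operator with an optimally placed point interaction. Without state cost, the optimal cost is also the large deviation rate function of the Gauss self-linking integral of a path of duration $T$, divided by $T^2$ and smoothed at a length $\ell$ with $T^{-1/3}\ll\ell\ll1$. The proofs use the sharp curl-Sobolev inequality of Wang and Zhang.
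\end{abstract}

\keywords{Ergodic control, current, helicity, large deviations, critical exponent, point interaction}
\subjclass[2020]{Primary 49K20; Secondary 93E20, 60F10, 58J65}

\maketitle

\section{Introduction}

This paper is about the cost of making a diffusion link with itself. Bierkens, Chernyak, Chertkov and Kappen \cite{BCCK} wrote ergodic control on a compact manifold as an optimization over the stationary density $\rho$ and the stationary current $J$. They treated the problems in which $\rho$ or $J$ is fixed, and proposed to fix only a flux of $J$, that is, a rate of winding. On the three-sphere all fluxes vanish. A current in dimension three has a second topological invariant, however: its helicity, the average linking number of its flow lines. We ask what it costs to prescribe this invariant.

The problem differs from those of \cite{BCCK} in two ways. The constraint is quadratic and indefinite, so convexity is lost. It is also critical: a circulating current can be shrunk to a point while keeping its helicity and a bounded cost. Thus even the existence of an optimal control is in question.

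\subsection{Overview of earlier work}

The large deviations of the empirical density of a Markov process go back to Donsker and Varadhan \cite{DV}. The joint theory for density and current, called Level 2.5, is developed in \cite{CCMT,KKT,BC}. Its topological applications concern windings, which are linear in the current; see \cite{CCMT,CCBK}, and \cite{VV} for a recent account with references, including the work of Galkin and Mariani. Control towards a given curl of the current is studied in \cite{NN}. We know of no earlier work on the control or the large deviations of the helicity of a diffusion.

The relation between helicity and linking is due to Moffatt \cite{Mof} and Arnold \cite{Arn}. Freedman and He \cite{FH} studied the conformally invariant $L^{3/2}$ energy, which bounds helicity. The best constant in this bound, sought by Rivi\`ere \cite{Riv} and by Frank and Loss \cite{FL}, was found in a recent preprint of Wang and Zhang \cite{WZ1}, on which our proofs rely. In \cite{WZ2} the same authors minimize the $L^{3/2}$ energy at fixed helicity on a closed manifold. They obtain a minimizer under a strict inequality, which they verify in dimensions above three for manifolds that are not locally conformally flat. The control problem couples the current to a probability density, and we will see that it needs no such hypothesis.

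Several of our methods come from scalar critical problems. We use concentration-compactness \cite{Lio}, and the gain obtained by placing a concentrated profile on a positive background \cite{BN}. The vanishing of the regular part of a Green function is known to be the threshold condition in the three-dimensional Brezis-Nirenberg problem \cite{Dru,FKK}. It is also the boundary condition of a resonant point interaction \cite{AGHH,CdV}. Here it appears for an operator that need not be symmetric.

\subsection{Outline and main results}

Section~\ref{sec:setting} defines the optimal cost $E(h)$ of helicity $h$, for a smooth drift $b$ and a smooth state cost $V$ on a closed oriented three-manifold. Section~\ref{sec:relaxed} relaxes the problem and collects tools.

In Section~\ref{sec:hjb} we prove that $E(h)$ is always attained by a smooth control, and derive the equation that it satisfies (Theorem~\ref{thm:exist}). Section~\ref{sec:sphere} solves the problem on the round sphere with $b=0$ and $V=0$, where symmetry is broken at an explicit value of $h$ (Theorem~\ref{thm:sphere}). That case is a short consequence of \cite{WZ1} and the sharp Sobolev inequality. Section~\ref{sec:large} shows that for all manifolds, drifts and state costs as above,
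\[ E(h)=\pi\sqrt{3|h|}-\lambda^\star+o(1),\qquad |h|\to\infty. \]
Both $\lambda^\star$ and the limits of the optimal densities are given by a linear eigenvalue problem (Theorem~\ref{thm:large}). In Section~\ref{sec:ldp} we identify $E$, for $V=0$, as the rate function of the smoothed self-linking of the uncontrolled path (Theorem~\ref{thm:ldp}). Section~\ref{sec:discussion} lists open questions.

\subsection{Notation}

Throughout, $(M,g)$ is a smooth compact connected oriented Riemannian three-manifold without boundary. Vector fields are identified with $1$-forms, $\curl=\star d$ and $\Delta=\div\nabla$. Pointwise norms are written $|\cdot|$ and $L^p$ norms $\|\cdot\|_p$. Integrals are over $M$ against the volume $dx$ unless indicated otherwise.

We write $d_x$ for the distance to $x$ and $B_\delta(x)$ for a ball. Fix $r_0>0$ below the injectivity radius; one more smallness condition, depending only on $(M,g)$, appears in Lemma~\ref{lem:lower}. On $B_{r_0}(x)$ we use oriented normal coordinates $y$, with $r=|y|=d_x$ and Lebesgue measure $dy$. Uniformly in $x$ we have $g_{ij}=\delta_{ij}+O(r^2)$ and $\partial g_{ij}=O(r)$. For $\delta\le r_0$ put $\chi_\delta=\chi_0(d_x/\delta)$, where $\chi_0:[0,\infty)\to[0,1]$ equals $1$ on $[0,\half]$, has support in $[0,1)$, and both $\chi_0$ and $(1-\chi_0^2)^{1/2}$ are smooth.

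\section{Problem setting}\label{sec:setting}

Let $b$ be a smooth vector field and $V$ a smooth function. A \emph{control} is a smooth vector field $u$. The diffusion with generator $\half\Delta+\ip{b+u}{\nabla}$ has a unique invariant probability density $\rho$, which is smooth and positive. Its current and its long term average cost are
\begin{equation}\label{eq:current}
J=-\half\nabla\rho+\rho(b+u),\qquad \int\big(V+\half|u|^2\big)\rho .
\end{equation}
The map $u\mapsto(\rho,J)$ is a bijection onto the smooth pairs with $\rho>0$, $\int\rho=1$ and $\div J=0$; see \cite[Section 3]{BCCK}. As shown there, an additional cost $\int\ip AJ$ can be absorbed into $b$ and $V$, so we omit it.

Let $\Pi$ be the $L^2$ projection onto harmonic fields. The \emph{Biot-Savart operator} $\cB$ is $\curl$ composed with the Green operator of the non-negative Hodge Laplacian. It is a symmetric pseudodifferential operator of order $-1$, so it maps $L^{3/2}$ boundedly into $W^{1,3/2}\subset L^3$. It satisfies $\div\cB=0$, $\Pi\cB=0$, and $\curl\cB J=J-\Pi J$ when $\div J=0$. The \emph{helicity} of a divergence free $J\in L^{3/2}$ is
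\[ \cH(J)=\int\ip J{\cB J}=\int\ip{\cB J}{\curl\cB J}. \]
If $J$ has no flux, which is automatic when $H^1(M;\R)=0$, this is Arnold's invariant \cite{Arn}. In general it is that invariant for the flux free part $J-\Pi J$. For smooth $\alpha$,
\begin{equation}\label{eq:polar}
\cH(J+\curl\alpha)=\cH(J)+2\int\ip{J-\Pi J}\alpha+\int\alpha\wedge d\alpha .
\end{equation}

\begin{problem}\label{prob:main}
Given $h\in\R$, minimize the cost in \eqref{eq:current} over all controls whose current satisfies $\cH(J)=h$.
\end{problem}

\section{Relaxed formulation of the optimization problem}\label{sec:relaxed}

Put $\phi=\sqrt\rho$, $w=J/\phi$ and $W=V+\half|b|^2+\half\div b$. Eliminating $u$ and using $\div J=0$, the cost becomes
\begin{equation}\label{eq:cost}
\cC(\phi,J)=\int\Big(\half|\nabla\phi|^2+W\phi^2+\half|w|^2-\ip bJ\Big).
\end{equation}
Let $\cA$ be the set of pairs $(\phi,J)$ with $0\le\phi\in H^1$, $\|\phi\|_2=1$, $\div J=0$, and $J=\phi w$ for some $w\in L^2$. In \eqref{eq:cost} we take $w=0$ where $\phi=0$. On $\cA$ we have
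\begin{equation}\label{eq:coercive}
\|J\|_{3/2}\le\|\phi\|_6\|w\|_2,\qquad \cC(\phi,J)\ge\half\|\nabla\phi\|_2^2+\tfrac14\|w\|_2^2-C .
\end{equation}

\begin{problem}\label{prob:relaxed}
Minimize $\cC$ over the pairs in $\cA$ with $\cH(J)=h$. The infimum is denoted by $E(h)$.
\end{problem}

Smooth fields of either sign of helicity exist (Lemma~\ref{lem:bubble}), so $E(h)$ is finite. By \eqref{eq:coercive}, $E(h)\to\infty$ as $|h|\to\infty$. Theorem~\ref{thm:exist} will show that the two problems have the same solutions.

\subsection{Sharp inequalities}

We use the constants
\[ S=\tfrac34(2\pi^2)^{2/3},\qquad K=2(2\pi^2)^{1/3},\qquad \sigma=\sqrt{SK}=\pi\sqrt3 . \]
A \emph{Hopf field} of sign $\pm$ on the unit sphere $S^3$ is a unit Killing field $\xi$ with $\curl\xi=\pm2\xi$.

\begin{theorem}[Wang and Zhang {\cite[Theorem 1.1]{WZ1}}]\label{thm:WZ}
Every $1$-form $\alpha\in W^{1,3/2}$ on $S^3$ satisfies
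\[ K\Big|\int\alpha\wedge d\alpha\Big|\le\|d\alpha\|_{3/2}^2 . \]
Equality holds exactly when, up to a closed form, $\alpha$ is a multiple of the pullback of a Hopf field by an orientation preserving conformal map.
\end{theorem}

Here negative helicity is reduced to positive helicity by a reflection. By conformal invariance the inequality holds for compactly supported forms on $\R^3$. Its left side does not involve the metric, so for $\alpha$ supported in $B_{r_0}(x)\subset M$,
\begin{equation}\label{eq:localWZ}
\Big(K\Big|\int\alpha\wedge d\alpha\Big|\Big)^{3/4}\le\int(1+Cd_x^2)|\curl\alpha|^{3/2}.
\end{equation}

On $\R^3$ let $U_{\eps,z}(y)=(\eps^2+|y-z|^2)^{-1/2}$ and $U_\eps=U_{\eps,0}$. These functions satisfy
\[ -\Delta U=3\eps^2U^5,\qquad \int_{\R^3}|\nabla U|^2dy=3\eps^2\int_{\R^3}U^6dy=\frac{3\pi^2}{4\eps}. \]
The sharp Sobolev inequality \cite{Aub,Tal}, in the stable form of Bianchi and Egnell \cite{BE}, gives a $\gamma>0$ such that
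\begin{equation}\label{eq:BE}
\|\nabla f\|_2^2\ge S\|f\|_6^2+\gamma\inf_{c,\eps,z}\|\nabla(f-cU_{\eps,z})\|_2^2,\qquad f\in\dot H^1(\R^3).
\end{equation}
On $M$ we use the following consequence of Aubin's inequality \cite{Aub}:
\begin{equation}\label{eq:Aubin}
S\|f_n\|_6^2\le\|\nabla f_n\|_2^2+o(1)\qquad\text{if } f_n\wto0\text{ in }H^1(M).
\end{equation}

The next lemma is the analogue of \eqref{eq:Aubin} for helicity; compare \cite[Lemma 4.2]{WZ2}. For each $\delta\le r_0$ choose finitely many smooth functions $\eta_i$, supported in balls of radius $\delta$, with $\sum\eta_i^2=1$. Define a norm by $[Y]_\delta^2=\sum\|\eta_iY\|_{3/2}^2$. H\"older's inequality gives
\begin{equation}\label{eq:bracket}
[fv]_\delta\le\sup_x\|f\|_{L^6(B_\delta(x))}\,\|v\|_2 .
\end{equation}

\begin{lemma}\label{lem:weaknull}
If $\div Y_n=0$ and $Y_n\wto0$ in $L^{3/2}$, then $\sqrt{K|\cH(Y_n)|}\le(1+C\delta^2)[Y_n]_\delta+o(1)$.
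\end{lemma}

\begin{proof}
Let $\alpha_n=\cB Y_n$. Since $\alpha_n\wedge\alpha_n=0$, we have $\cH(Y_n)=\sum_i\int\eta_i\alpha_n\wedge d(\eta_i\alpha_n)$. By compactness $\alpha_n$ and $\Pi Y_n$ tend to $0$ in $L^{3/2}$, and hence so does $\curl(\eta_i\alpha_n)-\eta_iY_n$. Apply \eqref{eq:localWZ} to each term.
\end{proof}

\subsection{Concentrated Hopf currents}

Consider the $1$-forms
\[ \alpha_\eps=\tfrac{\sqrt3}2\,\eps U_\eps^4\,\big(\eps\,dy^3\pm(y^1dy^2-y^2dy^1)\big). \]
Up to scaling and a gradient, these are Hopf fields in stereographic coordinates, as in \cite{LY}. Differentiation gives, in the Euclidean metric,
\begin{equation}\label{eq:hopf}
|\alpha_\eps|\le\eps U_\eps^3,\qquad|d\alpha_\eps|=\sqrt3\,\eps U_\eps^4,\qquad\alpha_\eps\wedge d\alpha_\eps=\pm\tfrac32\eps^3U_\eps^8\,dy .
\end{equation}
Fix $\delta\le r_0$ and write $\chi=\chi_\delta$. In normal coordinates at $x$ define
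\[ Z_\eps=\curl(\chi\alpha_\eps),\qquad\Gamma_x=\chi/d_x,\qquad R_x=-\Delta\Gamma_x\ \text{ on }M\setminus\{x\}. \]
Then $|R_x|\le C/d_x$, and $-\Delta\Gamma_x=4\pi\delta_x+R_x$ on $M$, where $\delta_x$ is the Dirac mass.

\begin{lemma}\label{lem:bubble}
\textup{(i)} As $\eps\to0$ we have $|Z_\eps|\le C\eps U_\eps^4$ and
\[ \cH(Z_\eps)=\pm\frac{3\pi^2}{16\eps^2}+O(\eps^3),\qquad\int_{B_{\delta/2}(x)}\frac{|Z_\eps|^2}{U_\eps^2}=\frac{3\pi^2}{4\eps}+O(\eps). \]
\textup{(ii)} Let $x_n\to x$, $\eps_n\to0$, $|z_n|=O(\eps_n)$, $c_n\to c$, and $v_n\wto v$ in $H^1(M)$. Take $\chi$ and $U_n=U_{\eps_n,z_n}$ in normal coordinates at $x_n$. Then $\phi_n=c_n\chi U_n+v_n$ tends to $c\Gamma_x+v$ in $L^2$, and
\begin{equation}\label{eq:expand}
\|\nabla\phi_n\|_2^2=\frac{3\pi^2c_n^2}{4\eps_n}+6c_n\eps_n^2\int\chi U_n^5v_n\,dy+\|\nabla v_n\|_2^2+\int cR_x(c\Gamma_x+2v)+o(1).
\end{equation}
\end{lemma}

\begin{proof}
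Part (i) follows from \eqref{eq:polar}, \eqref{eq:hopf}, $g_{ij}=\delta_{ij}+O(r^2)$ and $\int_{\R^3}U_1^8dy=\pi^2/8$.

For (ii), define $R_n$ by $-\Delta(\chi U_n)\,dx=3\eps_n^2\chi U_n^5\,dy+R_n\,dx$. Since $|\partial^kU_n|\le C(\eps_n+r)^{-1-k}$, both $\chi U_n$ and $R_n$ are $O(1/d_{x_n})$. They converge pointwise off $x$ to $\Gamma_x$ and $R_x$, hence also in $L^2$. Now integrate by parts to get $\|\nabla\phi_n\|_2^2=\|\nabla v_n\|_2^2-\int c_n\Delta(\chi U_n)(c_n\chi U_n+2v_n)$.
\end{proof}

\section{Fixed helicity -- the HJB equation}\label{sec:hjb}

\subsection{Existence of a minimizer}

We begin with the fixed current problem of \cite[Section 6]{BCCK}, for rough currents. Equation \eqref{eq:yermakov} is the weak form of the Yermakov equation found there.

\begin{lemma}\label{lem:fixedJ}
Let $J$ be the current of some pair in $\cA$. Then $\cC(\cdot,J)$ attains its minimum over $\{\phi:(\phi,J)\in\cA\}$. Every minimizer is bounded below by a positive constant, and satisfies, for some $\lambda\in\R$,
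\begin{equation}\label{eq:yermakov}
\int\big(\ip{\nabla\phi}{\nabla\eta}+2(W+\lambda)\phi\eta\big)=\int\frac{|J|^2}{\phi^3}\,\eta,\qquad\eta\in H^1\cap L^\infty .
\end{equation}
\end{lemma}

\begin{proof}
Along a minimizing sequence we may assume $\phi_n\wto\phi$ in $H^1$ and $w_n\wto w$ in $L^2$. Then $J=\phi w$, and $\phi$ is a minimizer by lower semicontinuity.

Let $Q(\phi)=\int(\half|\nabla\phi|^2+W\phi^2)$ and $\lambda=\half\|w\|_2^2-Q(\phi)$. Put $n_t=\|\phi+t\eta\|_2$. For $t\ge0$ and $\eta\ge0$,
\[ \cC\big((\phi+t\eta)/n_t,J\big)\le n_t^{-2}Q(\phi+t\eta)+\half n_t^2\|w\|_2^2-\int\ip bJ, \]
with equality at $t=0$. Differentiating shows that the left side of \eqref{eq:yermakov} is non-negative. So $\phi$ is a supersolution, and the weak Harnack inequality \cite[Theorem 8.18]{GT} bounds it below. The cost is therefore differentiable in $t$ for bounded $\eta$ of either sign, which gives \eqref{eq:yermakov}.
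\end{proof}

Helicity may be lost in a weak limit. The next two lemmas show that an amount $k$ lost in this way costs at least $\sigma\sqrt{|k|}$, while it can be supplied for strictly less.

\begin{lemma}\label{lem:split}
For each $h$ there is $(\phi,J)\in\cA$ with $\cC(\phi,J)+\sigma\sqrt{|h-\cH(J)|}\le E(h)$.
\end{lemma}

\begin{proof}
Take a minimizing sequence with $\phi_n'=\phi_n-\phi\wto0$ in $H^1$ and $w_n'=w_n-w\wto0$ in $L^2$. Put $J=\phi w$. Then $(\phi,J)\in\cA$, and
\[ Y_n=J_n-J=\phi_n'w_n'+\phi w_n'+\phi_n'w\wto0\quad\text{in }L^{3/2}, \]
so $\cH(Y_n)\to h-\cH(J)$. The third term of $Y_n$ tends to $0$ in norm, because $|\phi_n'|^{3/2}\wto0$ in $L^4$. By \eqref{eq:bracket}, $[\phi w_n']_\delta\to0$ as $\delta\to0$, uniformly in $n$. Lemma~\ref{lem:weaknull}, \eqref{eq:bracket} and \eqref{eq:Aubin} now give
\[ \sigma\sqrt{|h-\cH(J)|}\le\liminf\sqrt S\,\|\phi_n'\|_6\|w_n'\|_2\le\liminf\half\big(\|\nabla\phi_n'\|_2^2+\|w_n'\|_2^2\big). \]
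Expanding the squares in \eqref{eq:cost} shows that the right side is at most $E(h)-\cC(\phi,J)$.
\end{proof}

\begin{lemma}\label{lem:strict}
Suppose $(\phi,J)\in\cA$, $\phi\ge c_0>0$ and $h\ne\cH(J)$. Then $E(h)<\cC(\phi,J)+\sigma\sqrt{|h-\cH(J)|}$.
\end{lemma}

\begin{proof}
Choose a point $x$ where the Hardy-Littlewood maximal function of $F=\phi+|\nabla\phi|+|w|+|\cB J|$ is finite. Then
\begin{equation}\label{eq:maximal}
\int_{B_\delta(x)}F\,k(r)\le C\int_{B_\delta(x)}k(r)\qquad\text{for all non-increasing }k\ge0 .
\end{equation}
In this proof $C$ is independent of $\delta$, while $O(\cdot)$ refers to $\eps\to0$ with $\delta$ fixed. Give $Z_\eps$ the sign of $h-\cH(J)$ and put
\[ \phi_\eps=\phi+t\sqrt\eps\,\chi_\delta U_\eps,\qquad J_\eps=J+t^2\eps Z_\eps . \]
By \eqref{eq:maximal}, $\int(1+|\cB J|)|Z_\eps|=O(1)$. Hence $\int\ip b{J_\eps-J}=O(\eps)$, and we can achieve $\cH(J_\eps)=h$ with $t=t_0+O(\eps)$, where $t_0>0$ is given by
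\[ \tfrac34\pi^2t_0^2=\sigma\sqrt{|h-\cH(J)|}=:N. \]
Since $|\nabla(\chi_\delta U_\eps)|\le Cr^{-2}$, \eqref{eq:maximal} and \eqref{eq:expand} (with $v_n=0$) give
\[ \|\nabla\phi_\eps\|_2^2\le\|\nabla\phi\|_2^2+N+C\delta\sqrt\eps+O(\eps),\qquad\|\phi_\eps^2-\phi^2\|_1\le C\delta^2\sqrt\eps+O(\eps). \]

Now expand $\int|J_\eps|^2/\phi_\eps^2$ into three terms. The first is at most $\|w\|_2^2$. The integrand of the mixed term is $O(\eps^{3/2})|w|U_\eps^3$ on $B_{\delta/2}(x)$ and $O(\eps^2)|w|$ elsewhere, so this term is $O(\eps)$. For the last term we use $\phi_\eps\ge c_0$ off $B_{\delta/2}(x)$. On that ball $U_\eps\le1/\eps$ gives
\[ \phi_\eps\ge t\sqrt\eps\,U_\eps\,(1+c_0\sqrt\eps/t). \]
By Lemma~\ref{lem:bubble}(i) the last term is thus at most $N(1-2c_0\sqrt\eps/t_0)+O(\eps)$.

Normalizing $\phi_\eps$, with $J_\eps$ unchanged, alters the cost by at most $C\delta^2\sqrt\eps+O(\eps)$. Altogether
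\[ E(h)\le\cC(\phi,J)+N+(C\delta-Nc_0/t_0)\sqrt\eps+O(\eps). \]
Choose $\delta$ small, and then $\eps$ small.
\end{proof}

\subsection{Necessary condition and regularity}

The Euler-Lagrange system is critical. We decouple it by the exponential transformation used in \cite{BCCK}, applied both to the process and to its time reversal.

\begin{lemma}\label{lem:regular}
Every solution $(\phi,J)$ of Problem~\ref{prob:relaxed} is smooth, with $\phi>0$. There are $\kappa,\lambda\in\R$ and smooth functions $\Psi_\pm$ such that, with $a=b+\kappa\cB J$,
\begin{equation}\label{eq:twoHJB}
\xi_\pm:=\nabla\log\phi\pm J/\phi^2=\nabla\Psi_\pm\pm a,\qquad\div\xi_\pm+|\xi_\pm|^2=2(W+\lambda).
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: the multiplier.} Lemma~\ref{lem:fixedJ} applies to $\phi$, so $v=J/\phi^2\in L^2$. We claim that for some $\kappa$,
\[ \int\ip{v-b-\kappa\cB J}Y=0\qquad\text{for all smooth divergence free }Y. \]
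If $\cB J\ne0$ this is the Lagrange multiplier rule, applied on finite dimensional spaces of variations. If $\cB J=0$, then $h=0$ and $\cH(J+sY)=s^2\cH(Y)$. So the identity holds with $\kappa=0$ whenever $\cH(Y)=0$, and the null vectors of an indefinite quadratic form span the whole space. By the Hodge decomposition, $v=a+\nabla\Phi$ with $\Phi\in H^1$. Put $\Psi_\pm=\log\phi\pm\Phi\in H^1$.

\emph{Step 2: the equations hold weakly.} Let $\eta$ be smooth and supported in a chart. We first show that $f=\eta/\phi^2$ may be tested against $\div J=0$. For a mollifier $m_s$,
\[ \phi\,\nabla(m_s*f)(y)=\nabla\big(m_s*(\phi f)\big)(y)+\int\big(\phi(y)-\phi(y-z)\big)f(y-z)\nabla m_s(z)\,dz . \]
This is bounded in $L^2$ as $s\to0$, since $\phi,\phi f\in H^1$ and $f\in L^\infty$. It therefore converges weakly to $\phi\nabla f$. Pairing with $w$ gives $\int\ip J{\nabla f}=0$, that is,
\[ \div v+2\ip v{\nabla\log\phi}=0 . \]
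Testing \eqref{eq:yermakov} with $\eta/\phi$ gives $\Delta\log\phi+|\nabla\log\phi|^2+|v|^2=2(W+\lambda)$. The sum and the difference of these equations are \eqref{eq:twoHJB}. By approximation they hold against all test functions in $H^1\cap L^\infty$.

\emph{Step 3: linearization.} Since $\div a=\div b$, \eqref{eq:twoHJB} implies $\Delta\Psi_\pm\le C$. By Green's representation formula, $\Psi_\pm$ is bounded below. The functions $\psi_\pm=e^{\Psi_\pm}$ have product $\phi^2$, so $c\le\psi_\pm\le C\phi^2$ with $c>0$. The fields $\phi\xi_\pm$, $\phi a$ and $\phi\nabla\Psi_\pm$ lie in $L^2$. Hence $\psi_\pm\in W^{1,3/2}$, and we may test \eqref{eq:twoHJB} with $\eta\min(\psi_\pm,k)$ and let $k\to\infty$ by dominated convergence. The result is
\begin{equation}\label{eq:linear}
(1-\Delta)\psi_\pm=\pm2\div(a\psi_\pm)+q\psi_\pm,\qquad q=|a|^2+1\mp\div b-2(W+\lambda).
\end{equation}

\emph{Step 4: integrability.} We use an endpoint form of the Brezis-Kato argument \cite{BK}, with the H\"older and Sobolev inequalities in Lorentz spaces \cite{ON}. As $a\in W^{1,3/2}\subset L^{3,3/2}$, we have $q\in L^{3/2,1}$. Fix $p\in(3,\infty)$. Write $a=a_1+a_2$ and $q=q_1+q_2$, with $a_2,q_2$ bounded, $a_1$ small in $L^3$, and $q_1$ small in $L^{3/2,1}$. The operator
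\[ \mathcal Tf=(1-\Delta)^{-1}\big(\pm2\div(a_1f)+q_1f\big) \]
is then a contraction on $L^p$. It is also a contraction on $L^{3,\infty}$, because for $f$ in that space $a_1f\in L^{3/2,\infty}$ and $q_1f\in L^1$. Now $\psi_\pm\in L^3$ and $\psi_\pm-\mathcal T\psi_\pm\in W^{1,3}\subset L^p$. The Neumann series shows that $\psi_\pm\in L^p$.

\emph{Step 5: smoothness.} It follows that $\phi\in L^p$ for all $p<\infty$, so $J\in L^p$ for $p<2$ and $a\in L^p$ for $p<6$. By \eqref{eq:linear}, $\psi_\pm\in W^{1,p}$ for $p<6$. The identity
\[ J=\psi_+\psi_-a+\half(\psi_-\nabla\psi_+-\psi_+\nabla\psi_-) \]
gives $J\in L^p$ for $p<6$, hence $a\in C^{0,1/4}$. If $a\in C^{k,1/4}$, Schauder estimates give $\psi_\pm\in C^{k+1,1/4}$, so $J\in C^{k,1/4}$ and $a\in C^{k+1,1/4}$. Induction completes the proof.
\end{proof}

\begin{theorem}[Existence, and the self-consistent HJB equation]\label{thm:exist}
For every $h\in\R$, Problem~\ref{prob:main} has a solution, and its optimal cost is $E(h)$. Every optimal control has the form $u=\nabla\Psi-A$, where $\Psi$ is smooth and, for some $\kappa,\lambda\in\R$,
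\[ \half\div(\nabla\Psi-A)+\half|\nabla\Psi-A|^2+\ip b{\nabla\Psi-A}-V=\lambda,\qquad A=-\kappa\,\cB J. \]
Moreover $|E(h)-E(h')|<\pi\sqrt{3|h-h'|}$ whenever $h\ne h'$.
\end{theorem}

\begin{proof}
Take the pair of Lemma~\ref{lem:split} and replace $\phi$ by a minimizer from Lemma~\ref{lem:fixedJ}. Lemma~\ref{lem:strict} forces $\cH(J)=h$, so the pair solves Problem~\ref{prob:relaxed}. By Lemma~\ref{lem:regular} the two problems have the same solutions. By \eqref{eq:current}, $b+u=\xi_+$, and the stated equation is \eqref{eq:twoHJB} with $\Psi=\Psi_+$. The last claim is Lemma~\ref{lem:strict}, applied to minimizers for $h$ and for $h'$.
\end{proof}

This is the gauge invariant HJB equation of \cite[Section 4]{BCCK}. The vector potential is now determined by the optimal current, through $\curl A=-\kappa(J-\Pi J)$.

\section{The round sphere -- symmetry breaking}\label{sec:sphere}

Every conformal map $F$ of $S^3\subset\R^4$ satisfies $F^*g=\omega_z^2g$, where $\omega_z(x)=(1-|z|^2)/|x-z|^2$ for some $z\in\R^4$ with $|z|<1$. Every such $z$ occurs for an orientation preserving $F$.

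\begin{theorem}\label{thm:sphere}
Let $M$ be the unit sphere $S^3$, let $b=0$ and $V=0$, and put $h_c=3/(16\pi^2)$. Then
\[ E(h)=\begin{cases}2\pi^2|h|,&|h|\le h_c,\\ \pi\sqrt{3|h|}-\frac38,&|h|\ge h_c.\end{cases} \]
For $h\ne0$ the optimal pairs are exactly
\[ \rho(x)=\frac1{2\pi^2|x-z|^2},\qquad J=\frac{\sqrt{|h|}}{2\pi}\curl(F^*\xi),\qquad 1-|z|^2=\min\Big(1,\sqrt{h_c/|h|}\Big), \]
where $\xi$ is a Hopf field with the sign of $h$, and $F$ is orientation preserving with $F^*g=\omega_z^2g$.
\end{theorem}

\begin{proof}
Let $m=S\|\phi\|_6^2$. H\"older's inequality gives $m\ge\frac34$, and the Sobolev inequality on $S^3$ reads $\|\nabla\phi\|_2^2+\frac34\ge m$. By \eqref{eq:coercive} and Theorem~\ref{thm:WZ}, $m\|w\|_2^2\ge3\pi^2|h|$. Hence
\[ 2\,\cC(\phi,J)\ge m-\tfrac34+3\pi^2|h|/m . \]
The right side is minimal only at $m=\max(\frac34,\pi\sqrt{3|h|})$, where it equals twice the claimed value.

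For $h\neq0$, equality in Theorem~\ref{thm:WZ} means that $J$ has the stated form for some $z$, so that $|J|\propto\omega_z^2$. Equality in \eqref{eq:coercive} then means $\phi^4\propto|J|$, that is, $\rho\propto\omega_z$. This density also gives equality in the Sobolev inequality, by conformal invariance. The mean of $|x-z|^{-2}$ over $S^3$ is $1$ by Newton's theorem, and $\int\omega_z^3=2\pi^2$. So $\rho$ is as stated and $m=\frac34(1-|z|^2)^{-1}$, which determines $|z|$.
\end{proof}

\begin{remark}
For $|h|\le h_c$ the optimal controls are the rigid rotations $u=2\pi\sqrt{|h|}\,\xi$, and the density is uniform. For $|h|>h_c$ every optimal density has a single peak, whose position is arbitrary. At $h_c$ the function $E$ is once but not twice differentiable.
\end{remark}

\section{Large helicity -- a linear eigenvalue problem}\label{sec:large}

We return to general $M$, $b$ and $V$, and take $\chi=\chi_{r_0}$ in the definitions of $\Gamma_x$, $R_x$ and $Z_\eps$. Let $L=\half\Delta+\ip b\nabla-V$, with adjoint $L^*$ and principal eigenvalue $\lambda_0$.

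\subsection{The limiting problem}

Let $F_x=\chi\ip{b(x)}y$ in normal coordinates at $x$, and put $b_x=b-\nabla F_x$. This field depends smoothly on $x$, and $|b_x|\le Cd_x$. Replacing $b$ by $b_x$ while keeping $W$ fixed leaves $\cC$ unchanged and replaces $L$ by $e^{F_x}Le^{-F_x}$. By this gauge transformation we may assume $b(x)=0$ in the proofs of the next three lemmas.

\begin{lemma}\label{lem:eigen}
For each $x\in M$ there is a unique pair of a number $\lambda=\lambda(x)$ and a positive function $\psi_x$ on $M\setminus\{x\}$ such that
\begin{equation}\label{eq:point}
L\psi_x=\lambda\psi_x\ \text{ on }M\setminus\{x\},\qquad\psi_x(\exp_xy)=\frac{1-\ip{b(x)}y}{|y|}+o(1)\ \text{ as }y\to0 .
\end{equation}
The same problem for $L^*$, with the sign of $b(x)$ reversed, has a unique positive solution $\psi_x^*$, with the same $\lambda$.
\end{lemma}

\begin{proof}
For $\lambda>\lambda_0$ let $G_\lambda=2\pi(\lambda-L)^{-1}\delta_x$, which is bounded below by a positive constant. Since $(\lambda-L)\Gamma_x=2\pi\delta_x+O(1/r)$, the function $p=G_\lambda-\Gamma_x$ lies in $W^{2,s}$ for all $s<3$. The number $m(\lambda)=p(x)$ is continuous in $\lambda$. Sobolev embedding and rescaled interior estimates give
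\begin{equation}\label{eq:regularpart}
|p-m(\lambda)|+r|\nabla p|\le Cr^{3/4}.
\end{equation}
Define $G^*_\mu$ and $m^*(\mu)$ likewise. We have
\[ G^*_\mu LG_\lambda-G_\lambda L^*G^*_\mu=\div\big(\half G_\mu^*\nabla G_\lambda-\half G_\lambda\nabla G_\mu^*+bG_\lambda G_\mu^*\big). \]
Integrating outside a shrinking ball about $x$ yields
\[ (\lambda-\mu)\int G_\lambda G^*_\mu=2\pi\big(m^*(\mu)-m(\lambda)\big). \]
So $m=m^*$, and $m$ is strictly decreasing.

Pairing with the positive eigenfunction of $L^*$ gives $\int G_\lambda\ge c/(\lambda-\lambda_0)$, so $m\to+\infty$ as $\lambda\downarrow\lambda_0$. As $\lambda\to\infty$ the measures $\lambda G_\lambda\,dx$ converge weakly to $2\pi\delta_x$. Since $G^*_\mu$ tends to $+\infty$ at $x$, we get $m\to-\infty$. Thus $m$ has exactly one zero, which gives solutions of both problems.

Conversely, a solution of \eqref{eq:point} satisfies $(\lambda-L)\psi_x=2\pi\delta_x$, because $\psi_x-\Gamma_x$ is bounded. The same pairing gives $\lambda>\lambda_0$, so $\psi_x=G_\lambda$ and $m(\lambda)=0$. The adjoint case is identical.
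\end{proof}

For $\phi=c\Gamma_x+v$ with $c\in\R$ and $v\in H^1$, define the renormalized Dirichlet integral
\[ D_x(\phi)=\|\nabla v\|_2^2+\int cR_x(c\Gamma_x+2v). \]
Let $\cA_x$ be defined like $\cA$, with $\phi$ of this form. Let $\cC_x$ be \eqref{eq:cost} with $D_x(\phi)$ in place of $\|\nabla\phi\|_2^2$.

\begin{lemma}\label{lem:limit}
The minimum of $\cC_x$ on $\cA_x$ is $-\lambda(x)$. It is attained only at
\[ \phi^2=\rho_x:=\frac{\psi_x\psi_x^*}{\int\psi_x\psi_x^*},\qquad J=\rho_x\beta,\qquad\text{where }\ \beta=b+\half\nabla\log(\psi_x/\psi_x^*). \]
\end{lemma}

\begin{proof}
Write $\Theta=\sqrt{\psi_x\psi_x^*}=\Gamma_x+v_0$. By \eqref{eq:regularpart}, $\log(\psi_x/\psi_x^*)\in C^1(M)$ and
\begin{equation}\label{eq:v0}
|v_0|+r|\nabla v_0|+|\beta|\le Cr^{3/4}.
\end{equation}
Off $x$, the fields $\xi_\pm=\nabla\log\Theta\pm\beta$ satisfy $\div\xi_\pm+|\xi_\pm|^2=2(W+\lambda(x))$. Taking the difference and the sum gives
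\[ \div(\Theta^2\beta)=0,\qquad\Delta v_0=R_x+2q\Theta,\qquad\text{where }\ q=W+\lambda(x)-\half|\beta|^2. \]
By \eqref{eq:v0} both equations hold weakly on $M$. For $(\phi,J)\in\cA_x$ we have $\int\ip bJ=\int\ip\beta J$, so
\[ \cC_x(\phi,J)+\lambda(x)=\cQ(\phi,\phi)+\half\|w-\phi\beta\|_2^2, \]
where $\cQ$ is the symmetric bilinear form with $\cQ(\phi,\phi)=\half D_x(\phi)+\int q\phi^2$.

The equation for $v_0$ says that $\cQ(\Theta,f)=0$ for $f\in H^1$. Also $2\cQ(\Theta,\Gamma_x)=\int(\Gamma_x\Delta v_0+R_xv_0)=0$, by Green's formula and \eqref{eq:v0}. Writing $\phi=c\Theta+f$ with $f\in H^1$, we obtain $\cQ(\phi,\phi)=\int(\half|\nabla f|^2+qf^2)$. Finally, pair $(-\half\Delta+q)\Theta=2\pi\delta_x$ with the positive ground state of $-\half\Delta+q$. This shows that the lowest eigenvalue is positive, so $\cQ(\phi,\phi)>0$ unless $f=0$.
\end{proof}

\subsection{Upper bound}

\begin{lemma}\label{lem:upper}
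For every $x\in M$, $\limsup_{|h|\to\infty}\big(E(h)-\sigma\sqrt{|h|}\big)\le-\lambda(x)$.
\end{lemma}

\begin{proof}
Let $\phi=c(\Gamma_x+v_0)$ and $J$ be the minimizer of Lemma~\ref{lem:limit}. By \eqref{eq:v0}, $J\in L^2$. Put
\[ \phi_\eps=c(\chi U_\eps+v_0),\qquad J_\eps=J+c^2Z_\eps,\qquad N_\eps=\frac{3\pi^2c^2}{4\eps}. \]
For small $\eps$ the functions $\phi_\eps$ have a uniform positive lower bound. Since $\eps^2\int\chi U_\eps^5r^{3/4}dy\to0$, \eqref{eq:expand} gives $\|\nabla\phi_\eps\|_2^2=N_\eps+D_x(\phi)+o(1)$.

Near $x$ we have $\phi_\eps^{-2}=(cU_\eps)^{-2}(1+O(r^{3/4}/U_\eps))$. The same integral and Lemma~\ref{lem:bubble}(i) therefore give $c^4\int|Z_\eps|^2/\phi_\eps^2=N_\eps+o(1)$. Also $\|Z_\eps/\phi_\eps^2\|_2=O(\sqrt\eps)$ and $\int|b||Z_\eps|\to0$. By dominated convergence $\int|J|^2/\phi_\eps^2\to\int|J|^2/\phi^2$. Hence
\[ \cC(\phi_\eps,J_\eps)=N_\eps-\lambda(x)+o(1). \]
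By \eqref{eq:polar} and $\|\chi\alpha_\eps\|_2=O(\eps^{-1/2})$, we have $\sigma\sqrt{|\cH(J_\eps)|}=N_\eps+o(1)$.

Now divide $\phi_\eps$ by $n_\eps=\|\phi_\eps\|_2$ and $J_\eps$ by $n_\eps^2$. This gives a pair in $\cA$, and multiplies $\cC-\sigma\sqrt{|\cH|}$ by $n_\eps^{-2}\to1$. The helicity of this pair is continuous in $\eps$ and tends to $\pm\infty$, so it takes all large values of the chosen sign.
\end{proof}

\subsection{Lower bound}

The following form of Theorem~\ref{thm:WZ} holds on every $M$, with the sharp constant and no additive error. It reduces the lower bound to a scalar problem.

\begin{lemma}\label{lem:weighted}
There is a constant $C$ such that, for all $x\in M$ and all divergence free $J\in L^{3/2}$,
\[ \big(K|\cH(J)|\big)^{3/4}\le\int\big(1+Cd_x^{5/4}\big)|J|^{3/2}. \]
\end{lemma}

\begin{proof}
Let $I=\int d_x^{5/4}|J|^{3/2}$ and $\alpha=\cB J$. Since $d_x^{-5/2}$ is integrable, H\"older's inequality gives $\|J\|_1\le CI^{2/3}$. Split $J$ into its parts inside and outside $B_{r_0/4}(x)$. As the kernel of $\cB$ is smooth off the diagonal,
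\[ \|\alpha\|_{L^3(M\setminus B_{r_0/2}(x))}+\|\Pi J\|_\infty\le CI^{2/3}. \]
Hence
\[ \cH(J)-\int\chi\alpha\wedge d(\chi\alpha)=\int(1-\chi^2)\ip\alpha{J-\Pi J}=O(I^{4/3}), \]
and $\curl(\chi\alpha)=\chi J+e$ with $\|e\|_3\le CI^{2/3}$. Now $|\chi J+e|^{3/2}\le|J|^{3/2}+C|J|^{1/2}|e|+C|e|^{3/2}$, and the last two terms have integral $O(I)$. Apply \eqref{eq:localWZ} to $\chi\alpha$ and use the subadditivity of $t\mapsto t^{3/4}$.
\end{proof}

For $\Lambda\ge1$ put $\theta=\Lambda d_x^{5/4}/(1+\Lambda d_x^{5/4})$. By the lemma and H\"older's inequality, there is $C_\Lambda$ such that on $\cA$,
\[ K|\cH(J)|\le\mathcal N_x(\phi)\int(1-\theta)|w|^2,\qquad\text{where }\ \mathcal N_x(\phi)=\Big(\int\big(1+C_\Lambda d_x^{5/4}\big)\phi^6\Big)^{1/3}. \]
The inequality of arithmetic and geometric means then gives
\begin{equation}\label{eq:master}
\cC(\phi,J)-\sigma\sqrt{|\cH(J)|}\ge\half\big(\|\nabla\phi\|_2^2-S\mathcal N_x(\phi)\big)+\int\Big(W\phi^2+\half\theta|w|^2-\ip{b_x}J\Big).
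\end{equation}

\begin{lemma}\label{lem:lower}
Let $|h_n|\to\infty$ and let $(\phi_n,J_n)$ be optimal for $h_n$. Then there are $x\in M$ and $(\phi,J)\in\cA_x$ such that, along a subsequence, $\phi_n\to\phi$ in $L^2$ and
\[ \liminf\big(E(h_n)-\sigma\sqrt{|h_n|}\big)\ge\cC_x(\phi,J). \]
\end{lemma}

\begin{proof}
We pass to subsequences freely. Let $N_n=\sigma\sqrt{|h_n|}$. By Theorem~\ref{thm:exist}, $E(h_n)\le N_n+C$. Since $|b_x|^2\le C\theta$, \eqref{eq:master} with $\Lambda=1$ gives, for some $c_1>0$ and any points $x_n$,
\begin{equation}\label{eq:apriori}
\|\nabla\phi_n\|_2^2+c_1\int d_{x_n}^{5/4}|w_n|^2\le S\mathcal N_{x_n}(\phi_n)+C .
\end{equation}

\emph{Step 1: concentration.} By \eqref{eq:coercive}, $\|\nabla\phi_n\|_2^2+\|w_n\|_2^2=O(N_n)$. So $\phi_n/\sqrt{N_n}\wto0$ in $H^1$ and $J_n/N_n\wto0$ in $L^{3/2}$. Lemma~\ref{lem:weaknull}, \eqref{eq:bracket} and \eqref{eq:Aubin} give, for each $\delta$,
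\begin{gather*}
N_n\le(1+C\delta^2)\sqrt S\,\sup_{x'}\|\phi_n\|_{L^6(B_\delta(x'))}\|w_n\|_2+o(N_n),\\
\sqrt S\,\|\phi_n\|_6\|w_n\|_2\le\half\|\nabla\phi_n\|_2^2+\half\|w_n\|_2^2+o(N_n)\le N_n+o(N_n).
\end{gather*}
Hence $\|\phi_n\|_6^2$ is of order $N_n$, and the probability measures $\nu_n=\phi_n^6dx/\|\phi_n\|_6^6$ converge to a Dirac mass $\delta_x$. Let $x_n$ be the centre of a smallest ball of $\nu_n$-measure $\half$. Then $x_n\to x$, and \eqref{eq:apriori} gives $\|\nabla\phi_n\|_2^2\le(S+o(1))\|\phi_n\|_6^2$. Applying \eqref{eq:Aubin} to $\phi_n/\sqrt{N_n}$ times a cutoff at $x$, we see that the integral of $|\nabla\phi_n|^2$ outside any neighbourhood of $x$ is $o(N_n)$.

\emph{Step 2: the profile.} Work in normal coordinates at $x_n$. Put $f_n=\chi\phi_n$, regarded as a function on Euclidean $\R^3$, and $\tilde f_n=(1-\chi^2)^{1/2}\phi_n$ on $M$. By \eqref{eq:BE} we can write $f_n=c_nU_n+e_n$, with $U_n=U_{\eps_n,z_n}$ and
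\[ \gamma\|\nabla e_n\|_2^2\le\|\nabla f_n\|_2^2-S\|f_n\|_6^2+1 . \]
By Step 1 the right side is $o(N_n)$. So $c_n^2/\eps_n$ is of order $N_n$, and the normalized measure $U_n^6dy$ is within $o(1)$ of $\nu_n$ in total variation. In particular $\eps_n\to0$ and $z_n\to0$. For a fixed large $k$, the ball $|y-z_n|<k\eps_n$ has $\nu_n$-measure above $\frac34$. It therefore meets the ball defining $x_n$, whose radius is at most $2k\eps_n$. Thus $|z_n|=O(\eps_n)$.

\emph{Step 3: the remainder is bounded.} Let $X_n=\|\nabla e_n\|_2^2+\|\tilde f_n\|_{H^1}^2$. On $|y|>r_0$ we have $e_n=-c_nU_n$, so $c_n^2\le r_0\|\nabla e_n\|_2^2$ for large $n$. As $\int_{|y|<r_0}|y|^2|\nabla U_n|^2dy\to4\pi r_0$, it follows that
\[ \int|y|^2|\nabla f_n|^2dy\le30\,r_0^2\|\nabla e_n\|_2^2 . \]
The Riemannian and Euclidean Dirichlet integrals of $f_n$ differ by at most $C_0$ times the left side, with $C_0$ depending only on $(M,g)$. We require $30C_0r_0^2\le\gamma/2$. Up to a bounded error, $\|\nabla\phi_n\|_2^2$ is the sum of the Riemannian Dirichlet integrals of $f_n$ and $\tilde f_n$. So, for some $c_2>0$,
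\[ \|\nabla\phi_n\|_2^2\ge S\|f_n\|_6^2+c_2X_n-C . \]
For each fixed $\Lambda$ we have $\mathcal N_{x_n}(\phi_n)^3\le\|f_n\|_6^6+C\int d_{x_n}^{5/4}\phi_n^6$. By concavity of the cube root,
\begin{equation}\label{eq:weightsmall}
\mathcal N_{x_n}(\phi_n)-\|f_n\|_6^2\le CN_n^{-2}\big(c_n^6\eps_n^{-7/4}+\|e_n\|_6^6+\|\tilde f_n\|_6^6\big)=o(X_n).
\end{equation}
Here we used that $N_n^{-2}c_n^6\eps_n^{-7/4}\le Cc_n^2\eps_n^{1/4}$ and $\|e_n\|_6^2+\|\tilde f_n\|_6^2=o(N_n)$. Now \eqref{eq:apriori} shows that $X_n$ and $\int d_{x_n}^{5/4}|w_n|^2$ are bounded.

Consequently $c_n$ is bounded, and $v_n=\phi_n-c_n\chi U_n=\chi e_n+(1-\chi^2)^{1/2}\tilde f_n$ is bounded in $H^1(M)$. Let $c_n\to c$ and $v_n\wto v$. By Lemma~\ref{lem:bubble}(ii), $\phi_n\to\phi=c\Gamma_x+v$ in $L^2$.

\emph{Step 4: the Dirichlet term.} Let $\eta=\chi_\delta$, centred at $x_n$, with $\delta<r_0/2$. The functions $f_n$ and $c_nU_n+\eta v_n$ agree on $|y|<\delta/2$ and are bounded in $L^6$ elsewhere. Their squared $L^6$ norms tend to infinity, and so differ by $o(1)$. The Sobolev inequality for the second function gives
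\[ S\|f_n\|_6^2\le\frac{3\pi^2c_n^2}{4\eps_n}+6c_n\eps_n^2\int\chi U_n^5v_n\,dy+\int|\nabla(\eta v_n)|^2+C\delta^2+o(1). \]
The term $C\delta^2$ accounts for the change of metric, since $\eta v_n$ is bounded in $H^1$ uniformly in $\delta$. Subtract this from \eqref{eq:expand}, and note that
\[ \|\nabla v_n\|_2^2-\|\nabla(\eta v_n)\|_2^2=\int(1-\eta^2)|\nabla v_n|^2+\int v_n^2\,\eta\Delta\eta . \]
The lower limit of this quantity is at least $\int_{M\setminus B_{2\delta}(x)}|\nabla v|^2-C\|v\|^2_{L^6(B_{2\delta}(x))}$. Letting $\delta\to0$ and using \eqref{eq:weightsmall}, we get for every $\Lambda$
\[ \liminf\big(\|\nabla\phi_n\|_2^2-S\mathcal N_{x_n}(\phi_n)\big)\ge D_x(\phi). \]

\emph{Step 5: the current.} By Step 3, $w_n\wto w$ in $L^2_{\rm loc}(M\setminus\{x\})$. The field $J=\phi w$ is divergence free off $x$. By Cauchy-Schwarz, $\int_{B_\delta(x_n)}|b_{x_n}||J_n|\le C\delta^{3/8}$, so $\int\ip{b_{x_n}}{J_n}\to\int\ip{b_x}J$. In \eqref{eq:master} at $x_n$, let first $n\to\infty$ and then $\Lambda\to\infty$. Monotone convergence gives $w\in L^2$ and the claimed inequality, with $b_x$ in place of $b$.

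It remains to see that $\div J=0$ on $M$, so that $b_x$ may be replaced by $b$. We have $J\in L^1$. For smooth $f$, the functions $(1-\chi_\delta)(f-f(x))$ vanish near $x$, and their gradients converge boundedly to $\nabla f$ off $x$. Hence $\int\ip J{\nabla f}=0$.
\end{proof}

\begin{theorem}[Large helicity]\label{thm:large}
The eigenvalue $\lambda(x)$ of \eqref{eq:point} attains a maximum $\lambda^\star$ on $M$, and
\[ E(h)=\pi\sqrt{3|h|}-\lambda^\star+o(1)\qquad\text{as }h\to\pm\infty . \]
If $|h_n|\to\infty$ and $\rho_n$ is an optimal density for $h_n$, then a subsequence of $\rho_n$ converges in $L^1$ to $\psi_x\psi_x^*/\int\psi_x\psi_x^*$, for some $x$ with $\lambda(x)=\lambda^\star$.
\end{theorem}

\begin{proof}
Along the subsequence of Lemma~\ref{lem:lower}, Lemmas~\ref{lem:limit} and~\ref{lem:upper} give
\[ -\lambda(x)\le\cC_x(\phi,J)\le\liminf\big(E(h_n)-\sigma\sqrt{|h_n|}\big)\le\limsup\big(E(h_n)-\sigma\sqrt{|h_n|}\big)\le-\sup_M\lambda . \]
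So equality holds throughout, and Lemma~\ref{lem:limit} identifies $\phi^2$.
\end{proof}

In particular the constant $\pi\sqrt3$ in Theorem~\ref{thm:exist} is optimal for every $M$, $b$ and $V$. Also $E(h)-E(-h)\to0$, even if the manifold or the drift has a preferred handedness. Although $\rho_n^3$ concentrates at a point, the probability $\rho_n\,dx$ does not.

\begin{example}
Let $b=0$ and $V=0$. On $S^3$ we have $\psi_x=1/(2\sin(d_x/2))$ and $\lambda^\star=\frac38$, in agreement with Theorem~\ref{thm:sphere}. On the quotient $\R P^3$ we have $\psi_x=1/\sin d_x$, so $E(h)=\pi\sqrt{3|h|}-\half+o(1)$.
\end{example}

\section{Large deviations of self-linking}\label{sec:ldp}

Let $V=0$, and let $X$ be the uncontrolled diffusion started at any fixed point. Close the path $X_{[0,T]}$ into a loop $\gamma_T$ by a measurably chosen shortest geodesic. Line integrals along $X$ are taken in the sense of Stratonovich.

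Let $(e_k)$ be an orthonormal basis of eigenfields of the Hodge Laplacian, each either a gradient or divergence free, with eigenvalues $\mu_k\ge0$. Let $P_\tau$ be the corresponding heat semigroup on vector fields and on functions. It commutes with $\div$. For $\tau\le1$, semigroup domination \cite{HSU} gives
\begin{equation}\label{eq:heat}
|P_\tau A|^2\le e^{C\tau}P_\tau|A|^2,\qquad\sum_k|P_\tau e_k|^2\le C\tau^{-3/2}.
\end{equation}
The empirical current smoothed at length $\sqrt\tau$ is
\[ J_{T,\tau}=\frac1T\sum_ke^{-\tau\mu_k}\Big(\oint_{\gamma_T}e_k\Big)e_k . \]
Almost surely this field is smooth, since the second moments of the line integrals grow polynomially in $k$. It is divergence free, since $\gamma_T$ is closed. The number $T^2\cH(J_{T,\tau})$ is the Gauss integral of $\gamma_T$ with itself, with the linking kernel $\cB$ replaced by $P_\tau\cB P_\tau$.

\begin{theorem}\label{thm:ldp}
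Let $V=0$. Suppose that $\tau=\tau(T)\to0$ and $T\tau^{3/2}\to\infty$. Then $\cH(J_{T,\tau})$ satisfies the large deviation principle on $\R$ with speed $T$ and rate function $E$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Let $\nu_T$ be the empirical measure of $X$. For smooth $A$ put
\[ F(A)=\frac1T\int_0^T\ip A{\circ\,dX_t}-\int\Big(\ip bA+\half\div A+\half|A|^2\Big)d\nu_T . \]
Then $e^{TF(A)}$ is the value of an exponential martingale, and has mean $1$. Fix $\delta>0$ and let
\[ \Xi=\sup_A\Big(F(P_\tau A)-\tfrac\delta4\|A\|_2^2\Big), \]
where $A$ ranges over finite linear combinations of the $e_k$.

We bound $\Xi$ by the method of mixtures; see \cite{PKL}. Let $\zeta=\sum_{k\le m}\zeta_ke_k$, where the $\zeta_k$ are independent centred Gaussians of variance $2/(\delta T)$, independent of $X$. For $A$ in the span of $e_1,\dots,e_m$, shift $\zeta$ by $A$ and apply Jensen's inequality. With \eqref{eq:heat} this gives
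\[ \log\E_\zeta e^{TF(P_\tau\zeta)}\ge T\,\E_\zeta F\big(P_\tau(A+\zeta)\big)-\tfrac{\delta T}4\|A\|_2^2\ge TF(P_\tau A)-\tfrac{\delta T}4\|A\|_2^2-C\delta^{-1}\tau^{-3/2}. \]
Take the supremum over $A$, exponentiate, take expectations and let $m\to\infty$. We obtain
\begin{equation}\label{eq:mixture}
\E e^{T\Xi}\le\exp(C\delta^{-1}\tau^{-3/2})=e^{o(T)} .
\end{equation}

Next we bound $\Xi$ from below. Apply \eqref{eq:heat} to $A+b$ and use $P_\tau b=b+O(\tau)$ to get
\[ \ip b{P_\tau A}+\half|P_\tau A|^2\le P_\tau\Big(\ip bA+\tfrac{1+C\tau}2|A|^2\Big)+C\tau . \]
The contribution of the closing geodesic to $\int\ip{J_{T,\tau}}A$ is at most $CT^{-1}\tau^{-3/4}\|A\|_2\le\frac\delta8\|A\|_2^2+o(1)$. Also $\delta|\int\ip bA|\le\frac\delta8\|A\|_2^2+C\delta$. Put $\bar\rho=P_\tau\nu_T+\delta$ and $Y=J_{T,\tau}+\half\nabla\bar\rho-\bar\rho b$. Then
\[ F(P_\tau A)-\tfrac\delta4\|A\|_2^2\ge\int\ip YA-\tfrac{1+C\tau}2\int|A|^2\bar\rho-C\delta-o(1), \]
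where the error is deterministic and independent of $A$. With $n=\int\bar\rho=1+\delta\operatorname{vol}M$, the control $Y/\bar\rho$ has density $\bar\rho/n$ and current $J_{T,\tau}/n$. Maximizing over $A$ therefore gives
\[ (1+C\tau)\big(\Xi+C\delta+o(1)\big)\ge\half\int|Y|^2/\bar\rho\ge E\big(\cH(J_{T,\tau})/n^2\big). \]
By \eqref{eq:mixture} and Markov's inequality, for every closed $D\subset\R$,
\[ \limsup_{T\to\infty}\frac1T\log\P\big(\cH(J_{T,\tau})\in D\big)\le-\inf_{h\in D}E(h/n^2)+C\delta . \]
Since $E$ is continuous and tends to infinity at infinity, the right side tends to $-\inf_DE$ as $\delta\to0$.

\emph{Lower bound.} Let $u$ be optimal for $h$, with density $\rho$, current $J$ and law $\P^u$. For divergence free $A$, the line integral of $A$ along $X$ is $\int_0^T\ip{b+u}A(X_t)\,dt$ plus a martingale with bracket $\int_0^T|A|^2(X_t)\,dt$. Moreover $\int\ip{b+u}A\rho=\int\ip JA$. The law of $X_1$ has bounded density, and stationary correlations decay exponentially in $L^2(\rho)$. Treating the time interval $[0,1]$ and the geodesic separately, we get
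\[ \E^u\Big|\frac1T\oint_{\gamma_T}A-\int\ip JA\Big|^2\le C\big(T^{-1}\|A\|_2^2+T^{-2}\|A\|_\infty^2\big). \]
For gradients the left side vanishes. By \eqref{eq:heat}, both $e^{-\tau\mu_k}\|e_k\|_\infty^2$ and $\sum_ke^{-\tau\mu_k}$ are $O(\tau^{-3/2})$. Summing over $A=P_\tau e_k$ gives
\[ \E^u\|J_{T,\tau}-P_\tau J\|_2^2\le C\big(T^{-1}\tau^{-3/2}+T^{-2}\tau^{-3}\big)\to0 . \]
Hence $\cH(J_{T,\tau})\to h$ in $\P^u$-probability. By Girsanov's theorem and the ergodic theorem, the logarithm of $d\P^u/d\P$ on $[0,T]$, divided by $T$, tends to $\half\int|u|^2\rho=E(h)$ in $\P^u$-probability. So for every neighbourhood $D$ of $h$ we have $\P(\cH(J_{T,\tau})\in D)\ge e^{-TE(h)-o(T)}$.
\end{proof}

\section{Discussion}\label{sec:discussion}

Fixing the helicity leads to a non-convex critical problem. It nevertheless has smooth solutions for all smooth data, and at large helicity it reduces to a linear eigenvalue problem, as the unconstrained problem of \cite{BCCK} does. Because $E$ grows like $\sqrt{|h|}$, it is not convex, so it cannot be recovered as the Legendre transform of a cumulant generating function.

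Three questions remain open. We do not know whether the condition $T\tau^{3/2}\to\infty$ in Theorem~\ref{thm:ldp} can be weakened, and we make no claim about unsmoothed paths. We have not determined whether symmetry breaking on other homogeneous spaces is continuous, as it is on the sphere. Finally, one may control two particles and prescribe their mutual linking $\int\ip{J_1}{\cB J_2}$. That problem calls for a bilinear inequality whose sharp constant is not given by Theorem~\ref{thm:WZ}.

\begin{thebibliography}{99}

\bibitem{AGHH} S. Albeverio, F. Gesztesy, R. H{\o}egh-Krohn and H. Holden, \emph{Solvable Models in Quantum Mechanics}, Springer, 1988.

\bibitem{Arn} V. I. Arnold, The asymptotic Hopf invariant and its applications, \emph{Selecta Math. Soviet.} 5 (1986).

\bibitem{Aub} T. Aubin, Probl\`emes isop\'erim\'etriques et espaces de Sobolev, \emph{J. Differential Geom.} 11 (1976).

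\bibitem{BC} A. C. Barato and R. Chetrite, A formal view on level 2.5 large deviations and fluctuation relations, \emph{J. Stat. Phys.} 160 (2015).

\bibitem{BE} G. Bianchi and H. Egnell, A note on the Sobolev inequality, \emph{J. Funct. Anal.} 100 (1991).

\bibitem{BCCK} J. Bierkens, V. Y. Chernyak, M. Chertkov and H. J. Kappen, Linear PDEs and eigenvalue problems corresponding to ergodic stochastic optimization problems on compact manifolds, arXiv:1303.0126.

\bibitem{BK} H. Brezis and T. Kato, Remarks on the Schr\"odinger operator with singular complex potentials, \emph{J. Math. Pures Appl.} 58 (1979).

\bibitem{BN} H. Brezis and L. Nirenberg, A minimization problem with critical exponent and nonzero data, in \emph{Symmetry in Nature}, Scuola Normale Superiore, Pisa, 1989.

\bibitem{CCBK} V. Y. Chernyak, M. Chertkov, J. Bierkens and H. J. Kappen, Stochastic optimal control as non-equilibrium statistical mechanics: calculus of variations over density and current, arXiv:1306.6572.

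\bibitem{CCMT} V. Y. Chernyak, M. Chertkov, S. V. Malinin and R. Teodorescu, Non-equilibrium thermodynamics and topology of currents, \emph{J. Stat. Phys.} 137 (2009).

\bibitem{CdV} Y. Colin de Verdi\`ere, Pseudo-laplaciens I, \emph{Ann. Inst. Fourier} 32 (1982).

\bibitem{PKL} V. H. de la Pe\~na, M. J. Klass and T. L. Lai, Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws, \emph{Ann. Probab.} 32 (2004).

\bibitem{DV} M. D. Donsker and S. R. S. Varadhan, Asymptotic evaluation of certain Markov process expectations for large time, I, \emph{Comm. Pure Appl. Math.} 28 (1975).

\bibitem{Dru} O. Druet, Elliptic equations with critical Sobolev exponents in dimension 3, \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 19 (2002).

\bibitem{FKK} R. L. Frank, T. K\"onig and H. Kova\v r\'ik, Energy asymptotics in the three-dimensional Brezis-Nirenberg problem, arXiv:1908.01331.

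\bibitem{FL} R. L. Frank and M. Loss, Which magnetic fields support a zero mode?, \emph{J. Reine Angew. Math.} 788 (2022).

\bibitem{FH} M. H. Freedman and Z.-X. He, Divergence-free fields: energy and asymptotic crossing number, \emph{Ann. of Math.} 134 (1991).

\bibitem{GT} D. Gilbarg and N. S. Trudinger, \emph{Elliptic Partial Differential Equations of Second Order}, 2nd ed., Springer, 1983.

\bibitem{HSU} H. Hess, R. Schrader and D. A. Uhlenbrock, Kato's inequality and the spectral distribution of Laplacians on compact Riemannian manifolds, \emph{J. Differential Geom.} 15 (1980).

\bibitem{KKT} S. Kusuoka, K. Kuwada and Y. Tamura, Large deviation for stochastic line integrals as $L^p$-currents, \emph{Probab. Theory Related Fields} 147 (2010).

\bibitem{Lio} P.-L. Lions, The concentration-compactness principle in the calculus of variations. The limit case, part 1, \emph{Rev. Mat. Iberoamericana} 1 (1985).

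\bibitem{LY} M. Loss and H.-T. Yau, Stability of Coulomb systems with magnetic fields III, \emph{Comm. Math. Phys.} 104 (1986).

\bibitem{Mof} H. K. Moffatt, The degree of knottedness of tangled vortex lines, \emph{J. Fluid Mech.} 35 (1969).

\bibitem{NN} N. Namura and H. Nakao, Optimal control for steady circulation of a diffusion process via spectral decomposition of Fokker-Planck equation, arXiv:2603.17572.

\bibitem{ON} R. O'Neil, Convolution operators and $L(p,q)$ spaces, \emph{Duke Math. J.} 30 (1963).

\bibitem{Riv} T. Rivi\`ere, Minimizing fibrations and $p$-harmonic maps in homotopy classes from $S^3$ into $S^2$, \emph{Comm. Anal. Geom.} 6 (1998).

\bibitem{Tal} G. Talenti, Best constant in Sobolev inequality, \emph{Ann. Mat. Pura Appl.} 110 (1976).

\bibitem{VV} A. Verjovsky and R. F. Vila-Freyer, Brownian loops, singular homology, and asymptotic cycles, arXiv:2609.27851.

\bibitem{WZ1} G. Wang and M. Zhang, The sharp curl-Sobolev inequality, arXiv:2607.23827.

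\bibitem{WZ2} G. Wang and M. Zhang, The curl-Yamabe problem, arXiv:2609.13998.

\end{thebibliography}

\end{document}
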